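\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bM}{\mathbf M}
\newcommand{\hP}{\widehat P}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hi}{\varphi^{\mathrm{hi}}}
\newcommand{\lo}{\varphi^{\mathrm{lo}}}
\allowdisplaybreaks

\title{Inference for Dynamic Principal Components\\ under Heterogeneous Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We derive the limit distribution of the two-sided dynamic principal component estimator of \citet{FHLR00} when the memory parameters may differ across both series and shocks. The error in the common component is asymptotically normal with mean zero. With $n$ series, $T$ dates and bandwidth $b$, its variance has three explicit parts, of orders $1/n$, $1/(Tb)$ and $b^{1-2d_i}$, where $d_i$ is the memory of the series. The third part vanishes when memory belongs to the factors. It appears when a series departs from the dominant memory of the panel, even if that series has short memory. Estimating the three parts from residuals gives confidence intervals that use no estimate of any memory parameter. The filter need not be truncated, and $n$ may be arbitrarily large relative to $T$. The limit theorem appears to be new even under short memory. It requires each shock to have a dominant memory parameter. Without that condition we bound the average squared error for every array of stationary memory parameters.
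\end{abstract}

\section{Introduction}

Economic time series tend to move together, and factor models attribute this to a few common shocks. In the generalized dynamic factor model (GDFM) of \citet{FHLR00}, each series responds to each shock through its own filter, which may have infinite order. The common components then need not span a finite-dimensional space. They are estimated by the dynamic principal components of \citet{Brillinger}: one smooths the periodogram, projects on the leading eigenvectors at each frequency, and applies the resulting two-sided filter to the data.

For static principal components, \citet{Bai} obtained the limit distribution of the estimated common component, and with it confidence intervals. In the GDFM, limit distributions are available for other estimators under additional structure. \citet{BHLZ} build on the one-sided method of \citet{FHLZ}, in which the filters are rational, and \citet{Gersing} uses a finite-dimensional distributed lag model. For the nonparametric two-sided estimator, the results we know of are upper bounds on the error; see \citet{FHLR04}, \citet{BLL} and \citet{GBRD}. This literature concerns short memory.

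Long memory has been studied in models with a static representation by \citet{Cheung}, \citet{Ergemen} and \citet{AHT}. There, persistence is a property of the factors. Our starting point is \citet{WH}, who point out that the GDFM also lets persistence vary across series, and who prove the first consistency rates for the two-sided estimator under long memory. Their bounds require the filter to be truncated and, under polynomial tuning, $T$ to grow faster than $n^2$. When memory varies across series, the largest parameter plus twice the range of the parameters must be below $1/2$. Variation across both series and shocks is not covered. They ask why truncation should be needed, and they leave a fuller theory of heterogeneous memory open.

This paper finds the limit distribution of the estimator. Proposition \ref{prop:clt} shows that
\[
\frac{\widehat\chi_{it}-\chi_{it}}{\sqrt{V_1+V_2+V_3}}\Rightarrow N(0,1).
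\]
The terms $V_1\asymp 1/n$ and $V_2\asymp 1/(Tb)$ are the costs of estimating the shocks and the filters, and they correspond to the two terms of \citet{Bai}. The term $V_3$ has no static counterpart. Near frequency zero the estimator in effect regresses series $i$ on factors that have the dominant memory of the panel. If the series has a different memory, the true regression coefficient is a fractional power of the frequency. It is far from constant on any band containing the origin, however narrow. The misfit acts as a filter on the shocks, so it contributes a variance of order $b^{1-2d_i}$ and does not shift the mean. We compute its constant, obtain the exact rate of the estimator, and construct feasible intervals in Proposition \ref{prop:ci}. Proposition \ref{prop:risk} gives consistency for arbitrary memory parameters along every path $n,T\to\infty$. None of these results needs truncation.

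Two obstacles have to be overcome. The first is the singularity at zero, where the population eigenprojection is irregular. We do not compare the estimated projection with it there. We work on frequency blocks of width $b$, on which the estimated projection is smooth, and we identify its own limit after rescaling.

The second obstacle is that the filter depends on the data to which it is applied. There are about $1/b$ blocks, and adding their remainders in absolute value loses a factor $b^{-1/2}$. This is too costly at the narrow bandwidths that heterogeneous memory calls for. Away from zero we therefore replace the panel by a circular one built from the same innovations. A cyclic shift of time leaves its estimated filter unchanged. The remainder then has the same distribution at every date, and Parseval's identity gives its variance without loss.

Several of our tools are classical. We use the circular approximation of Fourier transforms \citep{Brillinger}, the quadratic equation for an invariant subspace \citep{Stewart}, and the averaged periodogram at a pole \citep{Robinson}, whose eigenvectors were studied in fixed dimension by \citet{CH}. In some respects our conditions are stronger than those of \citet{WH}. We take independent sub-Gaussian innovations, summable idiosyncratic cross-correlations and a smooth window, and the limit theorem needs Assumption \ref{as:dom}.

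Section \ref{sec:model} states the model, and Section \ref{sec:dpca} defines the estimator. Section \ref{sec:main} contains the results, and Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{app:A}--\ref{app:D}.

\section{The Model}\label{sec:model}

We observe $X_t=(x_{1t},\dots,x_{nt})'$ for $1\le t\le T$, where
\begin{equation}\label{eq:model}
x_{kt}=\chi_{kt}+\xi_{kt},\qquad
\chi_{kt}=\sum_{l=1}^q(1-L)^{-d_{kl}}g_{kl}(L)u_{lt},\qquad \xi_t=D(L)\epsilon_t .
\end{equation}
The filters have real coefficients and may be two-sided. The number $q$ of common shocks is fixed and known. Limits are taken as $T\to\infty$ with $n=n(T)\to\infty$.

Frequencies lie on the circle $\Pi=(-\pi,\pi]$, and their differences are taken modulo $2\pi$. The transfer function of $\Psi(L)=\sum_r\Psi_rL^r$ is $\Psi(\theta)=\sum_r\Psi_re^{-\iota r\theta}$, where $\iota^2=-1$. In particular, $g_{kl}(0)$ is the sum of the coefficients of $g_{kl}(L)$. Using principal branches, put
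\[
\psi_a(\theta)=(1-e^{-\iota\theta})^{-a},\qquad a_{kl}=\psi_{d_{kl}}g_{kl},\qquad A=[a_{kl}],\qquad \Sigma_\xi=DD^*.
\]
Let $\sigma(\theta)$ be the $q$th singular value of $A(\theta)$, and let $P(\theta)$ be the orthogonal projection on its range. We write $d_k=\max_ld_{kl}$ for the memory of series $k$, $e_k$ for the $k$th unit vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ do not depend on $n$ or $T$.

\subsection{Assumptions}

\begin{assumption}[Innovations]\label{as:innov}
The vectors $z_t=(u_t',\epsilon_t')'\in\mathbb R^{q+n}$ are i.i.d. Their coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $C$.
\end{assumption}

\begin{assumption}[Memory]\label{as:mem}
There is a fixed $d\in(0,1/2)$ such that $0\le d_{kl}\le d$. Each $g_{kl}$ is continuously differentiable on the circle, and $|g_{kl}|+|g_{kl}'|\le C$.
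\end{assumption}

\begin{assumption}[Pervasiveness]\label{as:perv}
$\sigma(\theta)^2\ge cn$ for $1/T\le|\theta|\le\pi$.
\end{assumption}

\begin{assumption}[Idiosyncratic component]\label{as:idio}
$\Sigma_\xi\succeq cI$ and $\sum_r(1+|r|)(\|D_r\|_1+\|D_r\|_\infty)\le C$, where the two norms are the largest absolute column sum and row sum.
\end{assumption}

These assumptions impose no pattern on the array $(d_{kl})$. For the limit distribution we also ask that, near frequency zero, the response of the panel to each shock be dominated by one memory parameter.

\begin{assumption}[Dominant memory]\label{as:dom}
There are fixed $\delta_1,\dots,\delta_q\in[0,d]$ such that
\[
\eta(\theta)^2=\sigma(\theta)^{-2}\sum_{k,l}(d_{kl}-\delta_l)^2|a_{kl}(\theta)|^2
\]
is at most $C$ on $[1/T,\pi]$, and $\sup_{1/T\le\theta\le\theta_T}\eta(\theta)\to0$ whenever $\theta_T\to0$.
\end{assumption}

\noindent\textbf{Remark.} If memory varies only across factors, so that $d_{kl}=\delta_l$, then $\eta=0$. This includes short memory, and no condition on the gaps between the $\delta_l$ is involved. The assumption also allows widely dispersed parameters, because the weights $|a_{kl}(\theta)|^2$ concentrate on the most persistent entries as $\theta\to0$. The next lemma covers row-wise and entry-wise heterogeneity of any range.

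\begin{lemma}\label{lem:iid}
Suppose that the rows of parameters in \eqref{eq:model} are drawn i.i.d.\ subject to Assumption \ref{as:mem}, with $(d_{k1},\dots,d_{kq})$ independent of $g_k=(g_{k1},\dots,g_{kq})$ and $\E[g_k(\theta)^*g_k(\theta)]\succeq cI$ for all $\theta$. Let $d_{k1},\dots,d_{kq}$ be arbitrarily dependent, with a common marginal law whose support has upper endpoint $\delta$. If $n\ge T^{c}$ for some $c>0$, then almost surely Assumptions \ref{as:perv} and \ref{as:dom} hold for large $T$, with $\delta_l=\delta$.
\end{lemma}

Outside this lemma the parameters are treated as nonrandom.

\section{Dynamic PCA Approach}\label{sec:dpca}

For a process $y$, let $w^y(\theta)=T^{-1/2}\sum_{t=1}^Ty_te^{-\iota t\theta}$ and $w_j^y=w^y(\lambda_j)$. Here and below, $\lambda_j=2\pi j/T$ runs over the nonzero Fourier frequencies in $\Pi$. Given a bandwidth $b$, the smoothed periodogram is
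\[
\widehat\Sigma(\theta)=\frac1m\sum_jW\Big(\frac{\theta-\lambda_j}{b}\Big)w_j^Xw_j^{X*},\qquad m=\frac{Tb}{2\pi}.
\]

\begin{assumption}[Window]\label{as:win}
$W$ is even, nonnegative, infinitely differentiable and supported in $[-1,1]$, with $\int W=1$. The bandwidth is rounded so that $\pi/b$ is an integer. Moreover $b\to0$ and $m\ge T^c$ for some $c>0$.
\end{assumption}

Let $\hP(\theta)$ be the projection on the $q$ leading eigenvectors of $\widehat\Sigma(\theta)$. Ties are broken measurably, with $\hP(-\theta)=\overline{\hP(\theta)}$. The estimator of \citet{FHLR00} is
\begin{equation}\label{eq:est}
\widehat\chi_t=\sum_{r\in\mathcal H}\widehat K_rX_{t-r},\qquad
\widehat K_r=\frac1{2\pi}\int_\Pi\hP(\theta)e^{\iota r\theta}d\theta,
\end{equation}
where $\mathcal H=\{r:|r|\le M,\ 1\le t-r\le T\}$. This is the version studied by \citet{WH}, except that we smooth periodically across the frequency $\pi$. We allow $M=\infty$, which means that every observation is used.

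\section{Limit Theory of the Long Memory DFM}\label{sec:main}

\subsection{Consistency for Arbitrary Memory Parameters}

\begin{prop}\label{prop:risk}
Let Assumptions \ref{as:innov}--\ref{as:idio} and \ref{as:win} hold, and let $M=\infty$. Then
\[
\frac1{nT}\sum_{k=1}^n\sum_{t=1}^T\E(\widehat\chi_{kt}-\chi_{kt})^2\le C\Big(\frac1n+\frac1{Tb}+b^{1-2d}\Big).
\]
\end{prop}

\subsection{Asymptotic Normality of the Common Component}

Let $\phi_a(x)=(\iota x)^{-a}$ for real $x\neq0$. For $a,\delta\in[0,1/2)$, and with $*$ denoting convolution, define
\begin{equation}\label{eq:J}
G_{a,\delta}=\frac{W*(\phi_a\overline{\phi_\delta})}{W*|\phi_\delta|^2},\qquad
\mathcal J(a,\delta)=\frac1{2\pi}\int_{\mathbb R}\big|G_{a,\delta}(x)\phi_\delta(x)-\phi_a(x)\big|^2dx .
\end{equation}
The function $G_{a,\delta}$ is smooth. At infinity it equals $\phi_{a-\delta}(x)(1+O(1/|x|))$, so the integrand is $O(x^{-2})$ and $\mathcal J$ is finite. Clearly $\mathcal J(\delta,\delta)=0$. If $a\ne\delta$, then $\phi_{a-\delta}$ is not smooth at zero, and hence $\mathcal J(a,\delta)>0$.

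Fix a series $i$ whose filters $a_{i1},\dots,a_{iq}$ do not depend on $n,T$ and are not all zero. Put $V=V_1+V_2+V_3$, where
\begin{align*}
V_1&=\frac1{2\pi}\int_{1/T\le|\theta|\le\pi}e_i'P(\theta)\Sigma_\xi(\theta)P(\theta)e_i\,d\theta,\\
V_2&=\frac{q\var(\xi_{it})}{m}\int W^2,\qquad\quad
V_3=\sum_{l=1}^qg_{il}(0)^2\,\mathcal J(d_{il},\delta_l)\,b^{1-2d_{il}} .
\end{align*}
If $a_i$ is the $i$th row of $A$, then $\|a_i\|^2/\|A\|^2\le P_{ii}\le\|a_i\|^2/\sigma^2$. Thus $V_1\asymp1/n$. Finally, let
\[
\bar\eta=\sup_{b/2\le\theta\le\pi}(b/\theta)^d\,\eta(\theta).
\]
Splitting the supremum at $\theta=\sqrt b$ shows that $\bar\eta\to0$ under Assumption \ref{as:dom}.

\begin{prop}\label{prop:clt}
Let Assumptions \ref{as:innov}--\ref{as:win} hold. Let $t=t(T)$ and $M=M(T)\le\infty$ satisfy $\min(M,t-1,T-t)\ge\sqrt{T/b}$. Suppose that $Tb^{3-2d}\to0$ and
\begin{equation}\label{eq:rowcond}
\bar\eta^{\,2}b^{1-2d_i}=o(V).
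\end{equation}
Then $V^{-1/2}(\widehat\chi_{it}-\chi_{it})\Rightarrow N(0,1)$.
\end{prop}

\noindent\textbf{Remark.} Since $\sqrt{T/b}=o(T)$, only a vanishing fraction of the dates is excluded. The condition $Tb^{3-2d}\to0$ always holds if $b=O(T^{-1/2})$. Under short memory, $d$ can be taken arbitrarily small, so any $b\asymp T^{-\gamma}$ with $1/3<\gamma<1$ is allowed. Condition \eqref{eq:rowcond} is automatic in each of the following cases.
\begin{enumerate}
\item[(a)] Memory varies only across factors. Then $\bar\eta=V_3=0$. Moreover $P$ is the projection on the range of $[g_{kl}]$, so the limit is exactly the one that holds under short memory.
\item[(b)] For some $l$, we have $d_{il}=d_i\ne\delta_l$ and $g_{il}(0)\ne0$. Then $V_3\asymp b^{1-2d_i}$. In Lemma \ref{lem:iid}, if the law has no atom at $\delta$, this holds almost surely for every series whose $g_{il}(0)$ are nonzero.
\item[(c)] $b=O(T^{-1/(2-2d_i)})$. Then $b^{1-2d_i}=O(V_2)$.
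\end{enumerate}

\paragraph{The bandwidth and the exact rate.}
In case (b) the order of $V$ is minimized by $b\asymp T^{-1/(2-2d_i)}$. The error then has exact order
\[
\boxed{\,n^{-1/2}+T^{-(1-2d_i)/(4-4d_i)}\,}.
\]
Table \ref{tab:rate} lists some values. They depend on the memory of the series itself, and not on the range of the parameters in the panel. The first column shows that a short-memory series in a long-memory panel is held to the rate $T^{-1/4}$.

\begin{table}[ht]
\centering
\caption{Best bandwidth and exact rate in case (b), as exponents of $1/T$.}\label{tab:rate}
\begin{tabular}{lccccc}
\toprule
$d_i$&0&0.1&0.2&0.3&0.4\\
\midrule
Bandwidth&0.500&0.556&0.625&0.714&0.833\\
Error&0.250&0.222&0.188&0.143&0.083\\
\bottomrule
\end{tabular}
\end{table}

Proposition \ref{prop:clt} also shows that the exponent $1-2d$ in Proposition \ref{prop:risk} cannot be increased. Take $q=1$, $g_{k1}=1$ and $D=I$, and give half of the series memory $d$ and the other half memory $a<d$. By Fatou's lemma the average squared error is at least of order $1/n+1/(Tb)+b^{1-2a}$ for the bandwidths of Proposition \ref{prop:clt}, and $a$ can be arbitrarily close to $d$.

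\subsection{Feasible Confidence Intervals}

Let $\widehat\xi_{kj}=e_k'(I-\hP(\lambda_j))w_j^X$ be the residual of series $k$ at frequency $\lambda_j$, and let $\vartheta=1/\log\min(n,m)$. Define $\widehat V=\widehat V_1+\widehat V_2+\widehat V_3$, where
\begin{gather*}
\widehat V_1=\frac1T\sum_{|\lambda_j|>\vartheta}\sum_{k=1}^n|\hP_{ik}(\lambda_j)|^2|\widehat\xi_{kj}|^2,\\
\widehat V_2=\frac{q\int W^2}{mT}\sum_j|\widehat\xi_{ij}|^2,\qquad
\widehat V_3=\frac1T\sum_{|\lambda_j|\le T^{-1/2}}|\widehat\xi_{ij}|^2 .
\end{gather*}
The idea behind $\widehat V_3$ is that the part of $\chi_{it}$ missed by the filter stays in the residual, at the lowest frequencies.

\begin{prop}\label{prop:ci}
Let the conditions of Proposition \ref{prop:clt} hold, with $b=o(T^{-1/2})$. Suppose that either $\Sigma_\xi$ is diagonal or $Tb=o(n)$. Then $\widehat V/V\to1$ in probability. Consequently, for every $x>0$,
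\[
\mathbb P\big(|\widehat\chi_{it}-\chi_{it}|\le x\widehat V^{1/2}\big)\to\mathbb P\big(|N(0,1)|\le x\big).
\]
\end{prop}

\noindent\textbf{Remark.} The interval is the same whether memory is short, common or heterogeneous. If $n\ge\sqrt T$, then $Tb=o(n)$, and the idiosyncratic cross-correlations allowed by Assumption \ref{as:idio} need not be known or estimated.

\section{Conclusion}\label{sec:concl}

The two-sided dynamic principal component estimator is asymptotically normal, and its variance can be estimated without modelling the memory of the panel. Memory in the factors leaves the limit unchanged. Memory in the loadings adds a variance term, which determines the best bandwidth and the exact rate. Truncating the filter is unnecessary.

Some questions remain. Without Assumption \ref{as:dom} we control only the average error, because smoothing may then create eigenvalues near frequency zero that compete with those of the less persistent shocks. Our limit theorem does not cover the dates at the ends of the sample. Finally, the exact rates describe this estimator with a single bandwidth, and they are not lower bounds for other methods.

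\appendix
\section*{Appendix: Roadmap and Notation}

We split the error over frequency blocks. Lemma \ref{lem:low} treats the blocks near zero and produces $V_3$. On the other blocks, Lemma \ref{lem:transfer} passes to a circular panel, Lemma \ref{lem:circ} extracts the leading term, and Lemma \ref{lem:lead} shows that its variance is $V_1+V_2$. Appendix \ref{app:D} contains the estimates on a single block. The conditions of Proposition \ref{prop:clt} are in force in Appendices \ref{app:C} and \ref{app:D}, except that Lemmas \ref{lem:sizes}(i), \ref{lem:fejer} and \ref{lem:noise} need only those of Proposition \ref{prop:risk}.

\paragraph{Linear processes.}
We write $y=\Psi^y(L)z$, where $\Psi^y$ is square integrable and may have complex coefficients. The \emph{circular} transform of $y$ is $w_j^{y\circ}=\Psi^y(\lambda_j)w_j^z$. A superscript $\circ$ marks any quantity computed from circular transforms. Let $\mu^y$ be the measure on $\Pi$ with density $(2\pi)^{-1}\sum_{r\in\mathcal H}y_{t-r}e^{\iota r\theta}$, so that $\widehat\chi_t=\int\hP\,d\mu^X$. Let $\mu^{y\circ}$ put mass $T^{-1/2}e^{\iota\lambda_jt}w_j^{y\circ}$ at each $\lambda_j$.

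\paragraph{Blocks.}
For $p=\pm\frac12,\pm\frac32,\dots,\pm(\frac\pi b-\frac12)$, put
\[
\theta_p=pb,\qquad I_p=\{\theta:|\theta-\theta_p|\le2b\},\qquad J_p=\{j:|\lambda_j-\theta_p|\le3b\}.
\]
A block is \emph{high} if $|p|>12$. Fix a smooth even function $\varphi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. With $\varphi_p(\theta)=\varphi((\theta-\theta_p)/b)$,
\begin{equation}\label{eq:split}
\widehat\chi_{it}-\chi_{it}=\sum_p\cE_p,\qquad
\cE_p=\int\varphi_p\,\big(e_i'\hP\,d\mu^X-d\mu^{\chi_i}\big).
\end{equation}
The error at a Fourier frequency is $\Delta_{kj}=e_k'\hP(\lambda_j)w_j^X-w_j^{\chi_k}$.

The following objects depend on $p$. Put $\Lambda=A(\theta_p)$, $\sigma=\sigma(\theta_p)$, $\Gamma=\Lambda^*\Lambda$, $\Lambda^+=\Gamma^{-1}\Lambda^*$, $P_p=\Lambda\Lambda^+$ and $\Theta=\sigma^2\Gamma^{-1}$. Thus $\|\Lambda^+\|=1/\sigma$ and $\|\Theta\|=1$. Define processes $f$ and $h$ by
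\[
f_l=\psi_{\delta_l}(L)u_l/\psi_{\delta_l}(\theta_p),\qquad h=\chi-\Lambda f .
\]
Let $\bM[y]$ be the matrix with columns $m^{-1/2}w_j^y$, $j\in J_p$. We denote it by $Y,U,F,H,\Xi$ for $y=X,u,f,h,\xi$, and a subscript $k$ selects a row. Let $\Omega(\theta)$ be diagonal with entries $W((\theta-\lambda_j)/b)$, $j\in J_p$. Then
\[
Y=\Lambda F+E,\qquad E=H+\Xi,\qquad \widehat\Sigma=Y\Omega Y^*\ \text{ on }I_p .
\]

\paragraph{Sizes and rates.}
Fix $d'\in(d,1/2)$. We call $y$, or its transfer function $\Psi$, \emph{regular at} $\theta_0\ne0$ if
\begin{align*}
\|\Psi(\theta)\|_F&\le C\big(|\theta_0/\theta|^{d'}+|\theta/\theta_0|^{d'}\big)&&\text{for all }\theta\neq0,\\
\|\Psi'(\theta)\|_F&\le C/|\theta_0|&&\text{for }|\theta-\theta_0|\le|\theta_0|/2 .
\end{align*}
The size of $y$ on block $p$ is given by
\[
\cN(y)^2=\frac1b\int_{|\theta-\theta_p|\le6b}\|\Psi^y\|_F^2\,d\theta+\frac1T\int_{|\theta-\theta_p|>6b}\frac{\|\Psi^y\|_F^2}{|\theta-\theta_p|^2}\,d\theta .
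\]
We use the following deterministic quantities:
\begin{gather*}
s_0=n^{-1/2}+m^{-1/2},\qquad \beta^2=\sum_lg_{il}(0)^2(d_{il}-\delta_l)^2b^{1-2d_{il}},\qquad s=s_0+\beta,\\
\alpha_k=|\theta_p|^{-d_k},\qquad \beta_p=\beta b^{-1/2}/|p|,\qquad \gamma_p=|p|^{-1}+(m|p|)^{-1/2},\\
\tau_p=\bar\eta|p|^{d-1}+b^{1-d},\qquad \varepsilon_p=\tau_p+s_0 .
\end{gather*}
Then $V\asymp s^2$, $\alpha_k\ge c$ and $\|\Lambda_k\|\le C\alpha_k$. The bandwidth condition of Proposition \ref{prop:clt} says that $b^{1-d}=o(m^{-1/2})$. Together with \eqref{eq:rowcond}, this gives
\begin{equation}\label{eq:sums}
b\sum_p|\theta_p|^{-2d}\le C,\qquad b\sum_p\alpha_i^2\tau_p^2=o(s^2),\qquad b\sum_{|p|>N}\beta_p^2\le\frac{C\beta^2}N .
\end{equation}
We have $\|A^+\|\le Cn^{-1/2}$ and $\|(A^+)'\|\le C\|A^+\|^2\|A'\|$. Hence, for $|\theta|\ge1/T$,
\begin{equation}\label{eq:P}
\begin{aligned}
\sqrt n\,\|e_i'P\|&\le C|\theta|^{-d},& n|P_{ik}|&\le C|\theta|^{-2d},\\
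\sqrt n\,\|e_i'\partial_\theta P\|&\le C|\theta|^{-2},\qquad& n|\partial_\theta P_{ik}|&\le C|\theta|^{-3}.
\end{aligned}
\end{equation}

\paragraph{Norms.}
Fix an integer $r_0$ with $m^{(r_0-4)/2}\ge T^6$. For a matrix function $\kappa$ on $I_p$, define the submultiplicative norm $\bn\kappa=\sum_{a=0}^{r_0}b^a\sup_{I_p}\|\kappa^{(a)}\|/a!$. Multiply $\kappa$ by a smooth cutoff and expand it in the functions $\mathsf e_\nu(\theta)=\exp\{\iota\pi\nu(\theta-\theta_p)/(2b)\}$, $\nu\in\mathbb Z$. This gives $\kappa=\sum_\nu\kappa_\nu\mathsf e_\nu$ for $|\theta-\theta_p|\le b$, with $\|\kappa_\nu\|\le C\bn\kappa(1+|\nu|)^{-r_0}$. Put
\[
[\mu]=\sum_\nu(1+|\nu|)^{-r_0}\Big\|\int\varphi_p\mathsf e_\nu\,d\mu\Big\|,\qquad
\langle v_j\rangle^2=\frac1m\sum_{|\lambda_j-\theta_p|\le b}\|v_j\|^2 .
\]
If $\kappa$ is a row vector, the expansion yields
\begin{equation}\label{eq:dual}
\Big|\int\varphi_p\kappa\,d\mu\Big|\le C\bn\kappa\,[\mu],\qquad
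\langle\kappa(\lambda_j)w_j^y\rangle\le C\bn\kappa\,\|\bM[y]\| .
\end{equation}
These inequalities hold pathwise, so $\kappa$ may depend on the data.

\paragraph{Moments.}
We write $B=\cO(a)$ if every moment of $\|B\|/a$ is bounded uniformly in $n$, $T$, $p$ and the row index. For a function on $I_p$ the norm is $\bn\cdot$. Such bounds multiply, by H\"older's inequality. We use two facts repeatedly.

First, a linear form or centered quadratic form in the coordinates of $(z_t)$ is $\cO(a)$, where $a$ is the Euclidean norm of its coefficients \citep{Whittle}. Minkowski's inequality extends this to vectors and matrices of forms. The coefficient vectors of $w_j^z$ for different $j$ are orthogonal.

Second, Sobolev's inequality gives $\bn\kappa\le C\sum_{a\le r_0+1}b^{a-1}\int_{I_p}\|\kappa^{(a)}\|$, and $b^a\Omega^{(a)}$ is bounded. So an expression linear in $\Omega$ is $\cO(a)$ in $\bn\cdot$ whenever it is $\cO(a)$ for every bounded nonrandom diagonal matrix in place of $\Omega$.

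Outside the proof of Proposition \ref{prop:risk}, bounds involving the estimated projection or an inverse Gram matrix include the indicator of the event $\mathcal A$ of Lemma \ref{lem:events}. Their circular versions include that of $\mathcal A^\circ$.

\section{Proof of Lemma \ref{lem:iid}}\label{app:A}

\begin{proof}
Let $v(\theta)=\E|\psi_{d_{k1}}(\theta)|^2$. Then $v\ge1/2$, and $v(\theta)\ge c_x|\theta|^{-2\delta+x}$ for every $x>0$. If $a_k$ is a row of $A$, then $\E[a_k^*a_k]$ is the entrywise product of $\E[g_k^*g_k]$ and a positive semidefinite matrix whose diagonal entries equal $v$. By the Schur product theorem, $\E[a_k^*a_k]\succeq cvI$.

On $[1/T,\pi]$, the entries of $a_k^*a_k/v$ and the variable $\sum_l(d_{kl}-\delta)^2|a_{kl}|^2/v$ are bounded by $C_xT^x$, and their Lipschitz constants are polynomial in $T$. Take $x$ small. Hoeffding's inequality on a grid of polynomial size and the Borel--Cantelli lemma show that their averages over $k$ differ from their means by $o(1)$, uniformly in $\theta$ and almost surely. Hence $\sigma^2\ge cnv$, which gives Assumption \ref{as:perv}. Splitting according to whether $\delta-d_{k1}\le x$, we also get, for every $x>0$,
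\[
\eta(\theta)^2\le C\,\E\big[(\delta-d_{k1})^2|\psi_{d_{k1}}(\theta)|^2\big]/v(\theta)+o(1)\le Cx^2+C_x|\theta|^x+o(1).
\]
This gives Assumption \ref{as:dom}.
\end{proof}

\section{Proofs of Propositions \ref{prop:risk}, \ref{prop:clt} and \ref{prop:ci}}\label{app:B}

\subsection{Proof of Proposition \ref{prop:risk}}

\begin{proof}
When $M=\infty$, the vectors $T^{-1/2}(\widehat\chi_t-\chi_t)$, $1\le t\le T$, are Fourier coefficients of $\hP w^X-w^\chi$. By Bessel's inequality,
\[
\frac1T\sum_{t=1}^T\|\widehat\chi_t-\chi_t\|^2\le\frac1{2\pi}\sum_p\int_{I_p}\|\hP w^X-w^\chi\|^2d\theta .
\]
Use the block notation with $\delta_l=0$, so that $F=U$, and fix $\theta\in I_p$. Since $U\Omega U^*=I+\cO(m^{-1/2})$, the event $U\Omega U^*\succeq I/2$ fails with probability smaller than any power of $1/T$. The integrand is $\cO(nT)$, so the exceptional event is negligible.

The matrix $\Lambda U\Omega^{1/2}$ has rank at most $q$. Hence $\|(I-\hP)Y\Omega^{1/2}\|$, the $(q+1)$th singular value of $Y\Omega^{1/2}$, is at most $\|E\Omega^{1/2}\|$. It follows that $\|(I-\hP)\Lambda U\Omega^{1/2}\|\le2\|E\Omega^{1/2}\|$. On the event above, since $\hP$ and $P_p$ have equal rank,
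\begin{equation}\label{eq:gapfree}
\|(I-\hP)\Lambda\|\le C\|E\|,\qquad \|\hP-P_p\|=\|(I-\hP)P_p\|\le C\|E\|/\sigma .
\end{equation}
No gap in the spectrum of $\widehat\Sigma$ is used here. Because $w^\chi=\Lambda w^u+w^h$,
\[
\|\hP w^X-w^\chi\|\le C\|E\|\big(\|w^u\|+\|w^\xi\|/\sigma\big)+\|w^h\|+\|P_pw^\xi\| .
\]
At each $\theta$, the variables $\|w^u\|$, $\|w^\xi\|/\sigma$ and $\|P_pw^\xi\|$ are $\cO(1)$. By Lemmas \ref{lem:sizes}(i), \ref{lem:fejer}(i) and \ref{lem:noise}, the expected integral over $I_p$ is at most $Cb\,(1+n/m+n|\theta_p|^{-2d}\gamma_p^2)$. Sum over $p$, use $\sum_p|p|^{-2d}\gamma_p^2\le C$, and divide by $n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}

\begin{proof}
Fix an integer $N\ge12$. By \eqref{eq:split} and Lemmas \ref{lem:low}--\ref{lem:circ},
\[
\widehat\chi_{it}-\chi_{it}=\cL_0+\cL_1+\mathcal R+o_P(s),\qquad \E|\mathcal R|^2\le C\beta^2/N+o(s^2),
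\]
where $C$ does not depend on $N$. By Lemma \ref{lem:lead} and Lindeberg's theorem applied conditionally on $u$, for every real $x$,
\[
\E\big[e^{\iota x\cL_1/\sqrt V}\,\big|\,u\big]-e^{-x^2(V_1+V_2)/(2V)}\to0\quad\text{in probability}.
\]
The variable $\cL_0$ is a linear form in $u$ whose coefficients are uniformly $o(s)$. A second application of Lindeberg's theorem gives
\[
\E e^{\iota x(\cL_0+\cL_1)/\sqrt V}=e^{-x^2(V_1+V_2+\var\cL_0)/(2V)}+o(1).
\]
Also $|\var\cL_0-V_3|\le C\beta^2/N+o(s^2)$, and $\beta^2\le CV$. So the characteristic function of $V^{-1/2}(\widehat\chi_{it}-\chi_{it})$ differs from $e^{-x^2/2}$ by at most $C_xN^{-1/2}+o(1)$. Let $N\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ci}}

\begin{proof}
We have $\widehat\xi_{kj}=w_j^{\xi_k}-\Delta_{kj}$. The identity \eqref{eq:identity}, the bound \eqref{eq:dual} and Lemma \ref{lem:events} give, on every block,
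\begin{equation}\label{eq:Delta}
\bn{\ell_k-\Lambda_k}+\langle\Delta_{kj}\rangle=\cO\big(\cN(h_k)+\alpha_k\varepsilon_p\big),
\end{equation}
where $\ell_k=e_k'\hP\Lambda$. For $k=i$ this is $\cO(\beta_p+\alpha_i\varepsilon_p)$, by Lemma \ref{lem:sizes}(ii).

\emph{The term $\widehat V_2$.} By \eqref{eq:Delta} and \eqref{eq:sums}, $T^{-1}\sum_j|\Delta_{ij}|^2=O_P(s^2)=o_P(1)$. Moreover $T^{-1}\sum_j|w_j^{\xi_i}|^2$ is the sample variance of $\xi_i$, which equals $\var(\xi_{it})+o_P(1)$. Hence $\widehat V_2=V_2+o_P(s^2)$.

\emph{The term $\widehat V_3$.} Fix $N$. For large $T$ we have $Nb<T^{-1/2}$. By \eqref{eq:Delta} and \eqref{eq:sums}, the sum of $T^{-1}|\Delta_{ij}|^2$ over $Nb<|\lambda_j|\le T^{-1/2}$ has expectation on $\mathcal A$ at most
\[
C\beta^2/N+o(s^2)+Cs_0^2T^{-(1-2d)/2}.
\]
Combine this with Lemma \ref{lem:low}(ii) and let $N\to\infty$. The sum over all $|\lambda_j|\le T^{-1/2}$ is then $V_3+o_P(s^2)$. The sum of $T^{-1}|w_j^{\xi_i}|^2$ over the same frequencies is $O_P(T^{-1/2})=o_P(1/m)$. The triangle inequality gives $\widehat V_3=V_3+o_P(s^2)$.

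\emph{The term $\widehat V_1$.} Only blocks with $|\theta_p|\ge\vartheta/2$ matter. Since $b\le C/m$, on these blocks $\gamma_p+\varepsilon_p\le Cs_0/\vartheta$ and $\alpha_k\le C/\vartheta$. Thus \eqref{eq:Delta} is $\cO(s_0\vartheta^{-2})$ for every $k$. By \eqref{eq:row},
\[
\hP_{ik}=(e_i'\hP)(e_k'\hP)^*=\ell_i\big(\Gamma^{-1}+\Theta Z^*Z\Theta/\sigma^2\big)\ell_k^* .
\]
With \eqref{eq:P}, this gives $\sup_{I_p}n|\hP_{ik}-P_{ik}|=\cO(s_0\vartheta^{-C})$. Note that $s_0\vartheta^{-C}\to0$ for every $C$. Lemma \ref{lem:fejer}(iii) lets us replace $w_j^{\xi_k}$ by its circular version, so
\[
n\widehat V_1=\frac1n\sum_k\frac1T\sum_{|\lambda_j|>\vartheta}|nP_{ik}(\lambda_j)|^2|w_j^{\xi_k\circ}|^2+o_P(1).
\]
For each $k$ the inner average differs from its mean by $\cO(\vartheta^{-C}T^{-1/2})$. Using \eqref{eq:P} for the Riemann sum and for the omitted frequencies, we obtain
\[
n\widehat V_1=\frac n{2\pi}\int_{1/T\le|\theta|\le\pi}\sum_k|P_{ik}|^2\,\Sigma_{\xi,kk}\,d\theta+o_P(1).
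\]
The main term is bounded, and it equals $nV_1$ if $\Sigma_\xi$ is diagonal. If instead $m=o(n)$, then $V_1$ and $\widehat V_1$ are both $o_P(s^2)$. In either case $\widehat V_1=V_1+o_P(s^2)$.
\end{proof}

\section{Lemmas Used in Appendix \ref{app:B}}\label{app:C}

Fix an integer $N\ge12$, and put $\lo=\sum_{|p|<N}\varphi_p$ and $\hi_j=1-\lo(\lambda_j)$. In terms of the form $C\beta^2/N$, the constant does not depend on $N$.

\subsection{The blocks near frequency zero}

\begin{lemma}\label{lem:low}
(i) We have $\sum_{|p|<N}\cE_p=\cL_0+o_P(s)$, where $\cL_0$ is a real linear form in $u$ whose coefficients are uniformly $o(s)$, and $|\var\cL_0-V_3|\le C\beta^2/N+o(s^2)$.

(ii) We have $\big|T^{-1}\sum_{|\lambda_j|\le Nb}|\Delta_{ij}|^2-V_3\big|\le C\beta^2/N+o_P(s^2)$.
\end{lemma}

\begin{proof}
Fix $p$ with $|p|<N$. By \eqref{eq:sums} and $b^{1/2}\alpha_i\to0$, we have $b^{1/2}\alpha_i\varepsilon_p=o(s)$. Apply \eqref{eq:identity} with $k=i$. By Lemmas \ref{lem:algebra}--\ref{lem:sizes},
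\[
\ell_i=\cO(\alpha_i),\qquad Z=\cO(\varepsilon_p),\qquad \cN(\Lambda^+(h+\xi))\le C\varepsilon_p,\qquad \cN((h+\xi)/\sigma)\le C.
\]
By \eqref{eq:dual} and Lemma \ref{lem:filter}, the last term of \eqref{eq:identity} therefore contributes $\cO(b^{1/2}\alpha_i\varepsilon_p)=o_P(s)$ to $\cE_p$.

Next write $h_i=h^\sharp+h^\flat$, where
\[
h^\sharp=\sum_lg_{il}(0)\big\{\psi_{d_{il}}(L)u_l-\psi_{d_{il}}(\theta_p)f_l\big\}.
\]
Since $|g_{il}(\theta)-g_{il}(0)|\le C|\theta|$, we have $\cN(h^\flat)\le C_N(b^{1-d}+T^{-1/2})\le C_Ns_0$. The only nonzero summands of $h^\sharp$ are those with $g_{il}(0)(d_{il}-\delta_l)\ne0$, and for them $b^{-d_{il}}\le C\beta b^{-1/2}$.

Write $G_l=G_{d_{il},\delta_l}$. Insert this decomposition in \eqref{eq:first}, and apply Lemma \ref{lem:average} to the entries of $\bM[\psi_{d_{il}}(L)u_l]\,\Omega F^*$ and $F\Omega F^*$. We get $\bn{\ell_i-\Lambda_i-\bar\ell}=o_P(sb^{-1/2})$, where $\bar\ell$ is the nonrandom row with entries
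\[
\bar\ell_l(\theta)=g_{il}(0)\big\{b^{\delta_l-d_{il}}G_l(\theta/b)\psi_{\delta_l}(\theta_p)-\psi_{d_{il}}(\theta_p)\big\}.
\]
Since $[\mu^f]=\cO(b^{1/2})$ and $[\mu^{h^\flat}]=o_P(s)$, it follows that
\[
\cE_p=\int\varphi_p\big(\bar\ell\,d\mu^f-d\mu^{h^\sharp}\big)+o_P(s).
\]
The terms containing $\psi_{d_{il}}(\theta_p)$ cancel. By \eqref{eq:tail}, the restriction of the lags to $\mathcal H$ can be removed at a cost $o_P(s)$. Summing over $|p|<N$ gives the expansion in (i), with
\[
\cL_0=\sum_l(\lo\Phi_l)(L)u_{lt},\qquad
\Phi_l(\theta)=g_{il}(0)\big\{b^{\delta_l-d_{il}}G_l(\theta/b)\psi_{\delta_l}(\theta)-\psi_{d_{il}}(\theta)\big\}.
\]
The coefficients are real by conjugate symmetry. They are bounded by $\int|\lo\Phi_l|\le C_Nb^{1/2}\beta=o(s)$. Substituting $\theta=bx$ and using $b^a\psi_a(bx)\to\phi_a(x)$, dominated convergence gives
\[
\var\cL_0=\sum_l\frac{g_{il}(0)^2b^{1-2d_{il}}}{2\pi}\int_{|x|\le N+1}\lo(bx)^2\,|G_l\phi_{\delta_l}-\phi_{d_{il}}|^2dx+o(\beta^2).
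\]
Here $0\le\lo\le1$, and $\lo(bx)=1$ for $|x|\le N-1$. The integrand of \eqref{eq:J} is $O(x^{-2})$, so (i) follows.

For (ii), repeat the argument with the second inequality of \eqref{eq:dual}. Up to a remainder whose norm $\langle\cdot\rangle$ is $o_P(sb^{-1/2})$,
\[
\Delta_{ij}=\sum_lg_{il}(0)\Big\{b^{\delta_l-d_{il}}G_l(\lambda_j/b)\,w_j^{\psi_{\delta_l}(L)u_l}-w_j^{\psi_{d_{il}}(L)u_l}\Big\}.
\]
Expand the squared modulus, use $1/T=b/(2\pi m)$, and apply Lemma \ref{lem:average}. The sum in (ii) equals $V_3$ with its integrals restricted to $[-N,N]$, up to $o_P(s^2)$.
\end{proof}

\subsection{Passage to the circular panel}

\begin{lemma}\label{lem:transfer}
$\sum_{|p|>N}(\cE_p-\cE_p^\circ)=o_P(m^{-1/2})$.
\end{lemma}

\begin{proof}
On a high block, let $y$ be the process obtained by stacking $\Lambda^+X$, $(I-P_p)X/\sigma$ and $x_i/\alpha_i$. By Lemma \ref{lem:sizes}, both $y$ and $\chi_i/\alpha_i$ are regular at $\theta_p$. Put $\bM=\bM[y]$ and $B=\bM-\bM^\circ$. Lemma \ref{lem:fejer}(iii) gives $\|B\|_F^2=\cO(1/(m|p|))$.

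Consider the matrix of quadratic forms
\[
B\Omega\bM^{\circ*}=\frac1m\sum_{j\in J_p}\Omega_{jj}\,(w_j^y-w_j^{y\circ})\,w_j^{z*}\,\Psi^y(\lambda_j)^* .
\]
By the same lemma its mean is $O(\log T/(m|p|))$. The coefficient vectors of the $w_j^z$ are orthogonal. So the sum of the squares of all its coefficients is at most
\[
\frac C{m^2}\sum_{j\in J_p}\E\|w_j^y-w_j^{y\circ}\|^2\,\|\Psi^y(\lambda_j)\|_F^2\le\frac C{m^2|p|}.
\]
Therefore
\begin{equation}\label{eq:gram}
\bM\Omega\bM^*-\bM^\circ\Omega\bM^{\circ*}=\cO\big(m^{-1}|p|^{-1/2}\log T\big).
\end{equation}

By \eqref{eq:row}, $e_i'\hP X=\alpha_i\kappa y$ with $\kappa=(\ell_i/\alpha_i)(I,\ \Theta Z^*,\ 0)$. The matrices $S$, $Q$, $R$, $Y_i\Omega\widetilde F^*/\alpha_i$ and $Y_i\Omega\widetilde E^*/\alpha_i$ of Lemma \ref{lem:algebra} are submatrices of $\bM\Omega\bM^*$. The Lipschitz bound of that lemma and \eqref{eq:ell} show that $\kappa^\circ=\cO(1)$ and that $\kappa-\kappa^\circ$ satisfies the bound in \eqref{eq:gram}. Now
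\begin{align*}
\cE_p-\cE_p^\circ={}&\alpha_i\int\varphi_p(\kappa-\kappa^\circ)\,d\mu^y+\alpha_i\int\varphi_p\kappa^\circ\,d(\mu^y-\mu^{y\circ})\\
&-\int\varphi_p\,d(\mu^{\chi_i}-\mu^{\chi_i\circ}).
\end{align*}
By \eqref{eq:dual} and Lemma \ref{lem:filter}, this is
\[
\cO\Big(b^{1/2}|\theta_p|^{-d}\Big\{\frac{\log T}{m|p|^{1/2}}+\frac1{m^{1/2}|p|}\Big\}\Big).
\]
The sum of these bounds over $p$ is at most $C(m^{-1}\log T+b^{1/2-d}m^{-1/2})=o(m^{-1/2})$.
\end{proof}

\subsection{Expansion in the circular panel}

In this subsection we write $u_j=w_j^u$, $\xi_j=w_j^{\xi\circ}$ and $W_{jj'}=W((\lambda_j-\lambda_{j'})/b)$. Define
\[
\Delta_j^{\mathrm{lead}}=e_i'P(\lambda_j)\xi_j+\frac1m\sum_{j'}W_{jj'}(e_i'\xi_{j'})\,u_{j'}^*u_j,\qquad
\cL_1=T^{-1/2}\sum_j\hi_je^{\iota\lambda_jt}\Delta_j^{\mathrm{lead}} .
\]
The variable $\cL_1$ is real by conjugate symmetry.

\begin{lemma}\label{lem:circ}
Let $\mathcal R=1_{\mathcal A^\circ}\big(\sum_{|p|>N}\cE_p^\circ-\cL_1\big)$. Then $\E|\mathcal R|^2\le C\beta^2/N+o(s^2)$.
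\end{lemma}

\begin{proof}
By definition,
\[
\mathcal R=1_{\mathcal A^\circ}T^{-1/2}\sum_j\hi_je^{\iota\lambda_jt}\big(\Delta_{ij}^\circ-\Delta_j^{\mathrm{lead}}\big).
\]
This formula makes sense for every $t\in\{1,\dots,T\}$. A cyclic shift of $(z_1,\dots,z_T)$ preserves their joint law and multiplies each $w_j^z$ by $e^{\iota\lambda_j}$. It leaves $\hP^\circ$, $\mathcal A^\circ$ and the products $\xi_{j'}u_{j'}^*$ unchanged. Its only effect on $\mathcal R$ is therefore to replace $t$ by $t+1$. So the law of $\mathcal R$ does not depend on $t$. Averaging over $t$ and applying Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E|\mathcal R|^2\le Cb\sum_{|p|>N}\E\Big[1_{\mathcal A^\circ}\big\langle\Delta_{ij}^\circ-\Delta_j^{\mathrm{lead}}\big\rangle^2\Big].
\end{equation}

Fix a high block. For the rest of the proof all matrices are circular, and we drop the superscript. By Lemma \ref{lem:sizes}(ii),
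\[
F-U=\cO(1/|p|),\qquad \Lambda^+H=\cO(\tau_p),\qquad H_i=\cO(\beta_p+\tau_p).
\]
Also $\Xi_i=\cO(1)$ and $\Lambda^+\Xi=\cO(n^{-1/2})$, and so $S=I+\cO(1/|p|+\varepsilon_p)$. The moment inequality for quadratic forms gives
\begin{align*}
\Xi_i\Omega U^*&=\cO(m^{-1/2}),&\Xi_i\Omega(F-U)^*&=\cO(m^{-1/2}/|p|),\\
\Lambda^+\Xi\Omega F^*&=\cO((nm)^{-1/2}),&\Xi_i\Omega(\Lambda^+\Xi)^*&=\cO\big((nm)^{-1/2}+|\theta_p|^{-d}/n\big).
\end{align*}
The first three forms have mean zero. For the mean of the fourth we used
\[
\|\Lambda^+\Sigma_\xi e_i\|\le\sigma^{-2}\sum_k\|\Lambda_k\|\,|\Sigma_{\xi,ki}|\le C|\theta_p|^{-d}/n.
\]
Substitute $E=H+\Xi$ and $\widetilde F=F+\Lambda^+H+\Lambda^+\Xi$ in \eqref{eq:second}. These bounds yield
\[
\ell_i-\Lambda_i=\Xi_i\Omega U^*+\cO(\omega_p),\qquad
\omega_p=\beta_p+\alpha_i\tau_p+|\theta_p|^{-d}s_0^2+s_0/|p| .
\]

Now use \eqref{eq:identity}. By \eqref{eq:dual}, the term $\ell_i\Theta Z^*(h+\xi)/\sigma$ has norm $\langle\cdot\rangle$ of order $\cO(\alpha_i\varepsilon_p^2)=\cO(\omega_p)$. The terms $h_i$, $\ell_i\Lambda^+h$, $(\ell_i-\Lambda_i)\Lambda^+\xi$ and $(\ell_i-\Lambda_i)(f-u)$ are also $\cO(\omega_p)$ in this norm. Hence
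\[
\big\langle\Delta_{ij}^\circ-\Xi_i\Omega(\lambda_j)U^*u_j-e_i'P_p\xi_j\big\rangle=\cO(\omega_p).
\]
By \eqref{eq:P}, replacing $P_p$ by $P(\lambda_j)$ costs $\cO(n^{-1/2}\min\{|\theta_p|^{-d},b\theta_p^{-2}\})$. By dominated convergence this contributes $o(1/n)$ to \eqref{eq:parseval}. Finally, \eqref{eq:sums} gives $b\sum_{|p|>N}\omega_p^2\le C\beta^2/N+o(s^2)$.
\end{proof}

\begin{lemma}\label{lem:lead}
Given $u$, the variable $\cL_1$ is a linear form in $\epsilon$. Its largest coefficient is $o_P(s_0)$, and its conditional variance is $V_1+V_2+o_P(s_0^2)$.
\end{lemma}

\begin{proof}
Interchanging the sums gives $\cL_1=T^{-1/2}\sum_jB_j\xi_j$, where
\[
B_j=\hi_je^{\iota\lambda_jt}e_i'P(\lambda_j)+m^{-1/2}(u_j^*v_j)e_i',\qquad
v_j=m^{-1/2}\sum_{j'}W_{jj'}\hi_{j'}e^{\iota\lambda_{j'}t}u_{j'} .
\]
The conditional variance is $T^{-1}\sum_jB_j\Sigma_\xi(\lambda_j)B_j^*$. By \eqref{eq:P}, the first summand of $B_j$ contributes a Riemann sum equal to $V_1+o(1/n)$. The cross terms are $O_P(n^{-1}m^{-1/2})$, because $|e_i'P\Sigma_\xi e_i|\le C|\theta|^{-2d}/n$ and $u_j^*v_j=\cO(1)$. The remaining contribution is
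\begin{equation}\label{eq:V2}
\frac1{mT}\sum_j\Sigma_{\xi,ii}(\lambda_j)\,|u_j^*v_j|^2 .
\end{equation}

Take any sequence of pairs $(j,j')$ such that $|\lambda_j|$ and $|\lambda_{j'}|$ are at distance more than $(N+2)b$ from $0$, from $\pi$ and from each other. This excludes a fraction $O(b)$ of all pairs. The vectors $u_j,v_j,u_{j'},v_{j'}$ are linear forms in $u$ with coefficients $O(b^{1/2})$. Their covariance matrices tend to $I$, $(\int W^2)I$, $I$ and $(\int W^2)I$. Their cross-covariances are $O(m^{-1/2})$, and their second moments without conjugation vanish. By Lindeberg's theorem they converge to independent circular complex normal vectors. All their moments are bounded, so moments converge too. Thus, uniformly over such pairs,
\[
\E|u_j^*v_j|^2\to q\textstyle\int W^2,\qquad \operatorname{cov}\big(|u_j^*v_j|^2,|u_{j'}^*v_{j'}|^2\big)\to0 .
\]
By Chebyshev's inequality, \eqref{eq:V2} equals $V_2+o_P(1/m)$.

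The coefficient of $\epsilon_{kt'}$, $1\le t'\le T$, is $T^{-1}\sum_je^{-\iota\lambda_jt'}B_jD(\lambda_j)e_k$. By \eqref{eq:P} and Assumption \ref{as:idio}, the first summand of $B_j$ contributes at most $C/n$. The second contributes $\sum_r(D_r)_{ik}\zeta_{t'+r}$, where
\[
\zeta_{t'}=T^{-1}m^{-1/2}\sum_je^{-\iota\lambda_jt'}u_j^*v_j
\]
has period $T$. This is a quadratic form in $u$, with mean $O(1/m)$ and coefficient norm $O((Tm)^{-1/2})$. Fourth moments give $\max_{t'}|\zeta_{t'}|=O_P(m^{-1}+T^{-1/4}m^{-1/2})$, which is $o_P(s_0)$.
\end{proof}

\section{Lemmas Used in Appendices \ref{app:B} and \ref{app:C}}\label{app:D}

\subsection{The estimated eigenprojection on a block}

Put $\varepsilon=\|E\|/\sigma$. Call $(F,E)$ \emph{admissible} if $\|F\|\le C_0$, $F\Omega F^*\succeq I/C_0$ on $I_p$, and $\varepsilon\le\bar\varepsilon$. Here $\bar\varepsilon$ is a small constant that depends only on $C_0$, $W$ and $r_0$. Define
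\begin{gather*}
\widetilde F=\Lambda^+Y=F+\Lambda^+E,\qquad \widetilde E=(I-P_p)Y/\sigma=(I-P_p)E/\sigma,\\
S=\widetilde F\Omega\widetilde F^*,\qquad Q=\widetilde E\Omega\widetilde F^*,\qquad R=\widetilde E\Omega\widetilde E^* .
\end{gather*}
The next lemma follows the method of \citet{Stewart}. With this normalization its constants do not involve the condition number of $\Lambda$.

\begin{lemma}\label{lem:algebra}
If $(F,E)$ is admissible, there is an $n\times q$ matrix function $Z$ on $I_p$, with $\Lambda^*Z=0$ and $\bn Z\le C\varepsilon$, such that $\ell_k=e_k'\hP\Lambda$ satisfies
\begin{align}
e_k'\hP&=\ell_k\big(\Lambda^++\Theta Z^*/\sigma\big),\label{eq:row}\\
\ell_k&=Y_k\Omega\big(\widetilde F^*+\widetilde E^*Z\Theta\big)(S+Q^*Z\Theta)^{-1}(I+\Theta Z^*Z)^{-1}.\label{eq:ell}
\end{align}
The two inverses are bounded in $\bn\cdot$, and $Z$ is a Lipschitz function of $(S,Q,R)$ in $\bn\cdot$ over admissible pairs. In the same norm,
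\begin{equation}\label{eq:second}
\ell_k-\Lambda_k=(E_k-\Lambda_k\Lambda^+E)\,\Omega\widetilde F^*S^{-1}+O(\|Y_k\|\varepsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
For small $\bar\varepsilon$ we have $S\succeq I/(2C_0)$, $\bn{S^{-1}}\le C$, $\bn Q\le C\varepsilon$ and $\bn R\le C\varepsilon^2$. The map
\[
Z\mapsto(Q+RZ\Theta-ZQ^*Z\Theta)S^{-1}
\]
is therefore a contraction of a ball $\{Z:\Lambda^*Z=0,\ \bn Z\le C\varepsilon\}$, with constant $O(\varepsilon^2)$. Let $Z$ be its fixed point. Subtracting the fixed point equations for two admissible pairs gives the Lipschitz property.

Since $Y=\Lambda\widetilde F+\sigma\widetilde E$, the fixed point equation implies
\begin{equation}\label{eq:inv}
\widehat\Sigma(\Lambda+\sigma Z)\Gamma^{-1}=Y\Omega(\widetilde F^*+\widetilde E^*Z\Theta)=(\Lambda+\sigma Z)(S+Q^*Z\Theta).
\end{equation}
So the range of $\Lambda+\sigma Z$ is invariant under $\widehat\Sigma$. The orthogonal projection on it is within $C\varepsilon$ of $P_p$, because $\|\sigma Z\Lambda^+\|\le C\varepsilon$. The proof of \eqref{eq:gapfree}, with $F$ in place of $U$, shows that $\hP$ is also within $C\varepsilon$ of $P_p$.

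The $q$th singular value of $Y\Omega^{1/2}$ is at least $c\sigma$, and the next is at most $C\varepsilon\sigma$. Thus $\hP$ is a spectral projection of $\widehat\Sigma$, and it commutes with the orthogonal projection on any invariant subspace. Commuting orthogonal projections at distance less than one coincide. Hence
\[
\hP=(\Lambda+\sigma Z)(I+\Theta Z^*Z)^{-1}(\Lambda^++\Theta Z^*/\sigma).
\]
This gives \eqref{eq:row}, and with \eqref{eq:inv} it gives \eqref{eq:ell}. By \eqref{eq:ell}, $\ell_k=Y_k\Omega\widetilde F^*S^{-1}+O(\|Y_k\|\varepsilon^2)$. Substituting $Y_k=\Lambda_k\widetilde F+E_k-\Lambda_k\Lambda^+E$ proves \eqref{eq:second}.
\end{proof}

Since $X=\Lambda f+h+\xi$, equation \eqref{eq:row} gives the identity
\begin{equation}\label{eq:identity}
e_k'\hP X-\chi_k=(\ell_k-\Lambda_k)f-h_k+\ell_k\big(\Lambda^++\Theta Z^*/\sigma\big)(h+\xi).
\end{equation}
It remains true when each process is replaced by its Fourier transform or by its measure.

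\begin{lemma}\label{lem:events}
Let $\mathcal A$ be the event that $(F,E)$ is admissible on every block, and $\mathcal A^\circ$ the event that $(F^\circ,E^\circ)$ is admissible on every high block. If $C_0$ is large enough, then $\mathbb P(\mathcal A\cap\mathcal A^\circ)\to1$. Moreover $\varepsilon=\cO(\varepsilon_p)$ and $Y_k=\cO(\alpha_k)$, the same holds for the circular versions on high blocks, and
\begin{equation}\label{eq:first}
\ell_k-\Lambda_k=H_k\Omega F^*(F\Omega F^*)^{-1}+\cO(\alpha_k\varepsilon_p).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\varepsilon$ and $Y_k$ follow from Lemmas \ref{lem:sizes}, \ref{lem:fejer} and \ref{lem:noise}. Note that $\max_p\varepsilon_p\to0$. On the finitely many blocks with $|p|<12$, Lemma \ref{lem:average} shows that $\|F\|_F^2$ has a finite limit in probability and that $F\Omega F^*$ has a uniformly positive definite one.

On a high block, $\|U\|_F^2$ and $F^\circ\Omega F^{\circ*}$ differ from their means by $\cO(m^{-1/2})$. These means are bounded, and the second is at least $cI$. By Lemma \ref{lem:fejer}(iii), $F-F^\circ$ and $(H-H^\circ)/\sigma$ are also $\cO(m^{-1/2})$. There are at most $T$ blocks and $m\ge T^c$, so all these differences are $o_P(1)$ uniformly in $p$. Lemma \ref{lem:sizes}(ii) gives $\|F^\circ\|\le C\|U\|_F$ and $\|H^\circ\|\le C\sigma\tau_p\|U\|_F$. Lemma \ref{lem:noise} gives $\|\Xi\|+\|\Xi^\circ\|\le C\sigma s_0$ on all blocks, except with probability $CTe^{-m}$. This proves the first claim.

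For \eqref{eq:first}, use \eqref{eq:second} together with $E_k=\cO(\alpha_k)$, $\|\Lambda_k\Lambda^+E\|\le C\alpha_k\varepsilon$ and $\widetilde F^*S^{-1}=F^*(F\Omega F^*)^{-1}+O(\varepsilon)$. It remains to see that $\Xi_k\Omega F^*=\cO(m^{-1/2})$. Given $u$, this is a linear form in $\epsilon$, and its variance is at most $C\|F\|_F^2/m$ because $\Sigma_\xi$ is bounded.
\end{proof}

\subsection{Transfer functions and Fourier transforms}

\begin{lemma}\label{lem:sizes}
(i) For any $\delta_l\in[0,d]$, the processes $f$, $h_k/\alpha_k$, $\xi_k$ and $\xi/\sigma$ are regular at $\theta_p$. Also $\cN(h_k)\le C\alpha_k\gamma_p$, and $\cN(B\xi)\le C\|B\|_F$ for every constant matrix $B$.

(ii) The process $h/\sigma$ is regular at $\theta_p$, $\cN(h)\le C\sigma\varepsilon_p$, and $\cN(h_i)\le C(\beta_p+\alpha_i\varepsilon_p)$. On a high block, for $j\in J_p$,
\[
\|\Psi^{f-u}(\lambda_j)\|\le\frac C{|p|},\qquad \|\Psi^h(\lambda_j)\|_F\le C\sigma\tau_p,\qquad \|\Psi^{h_i}(\lambda_j)\|\le C(\beta_p+\tau_p).
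\]
\end{lemma}

\begin{proof}
The claims about $\xi$ hold because $\|D\|+\|\partial_\theta D\|\le C$. Put $\rho(\theta)=\log(1-e^{-\iota\theta_p})-\log(1-e^{-\iota\theta})$, so that $\psi_a(\theta)/\psi_a(\theta_p)=e^{a\rho(\theta)}$. We have $|e^{a\rho}|\le C|\theta_p/\theta|^a$, $|\rho|\le C+\big|\log|\theta/\theta_p|\big|$ and $|\rho'|\le C/|\theta|$. Hence $e^{a\rho}$ and $\rho e^{a\rho}$ are regular at $\theta_p$, uniformly in $a\in[0,d]$. This proves the claims about $f$.

The response of $h_k$ to $u_l$ has transfer function
\begin{equation}\label{eq:h}
\psi_{d_{kl}}(\theta)\{g_{kl}(\theta)-g_{kl}(\theta_p)\}+a_{kl}(\theta_p)\int_{\delta_l}^{d_{kl}}\rho(\theta)e^{a\rho(\theta)}da .
\end{equation}
The first term is at most $C|\theta|^{-d}|\theta-\theta_p|$. It is regular at $\theta_p$, and its size is at most $C(b|\theta_p|^{-d}+T^{-1/2})$. The second term is $(d_{kl}-\delta_l)a_{kl}(\theta_p)$ times a regular function that vanishes at $\theta_p$. By Lemma \ref{lem:fejer}(ii),
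\[
\cN(h_k)\le C\Big(b|\theta_p|^{-d}+T^{-1/2}+\gamma_p\sum_l|d_{kl}-\delta_l|\,|a_{kl}(\theta_p)|\Big).
\]
On a high block $\|\Psi^{h_k}(\lambda_j)\|$ satisfies the same bound, without $T^{-1/2}$ and with $1/|p|$ in place of $\gamma_p$.

Part (i) follows because $b|\theta_p|^{-d}+T^{-1/2}\le C\gamma_p$. For the claims about $h$ in (ii), sum the squares over $k$ and use $\sigma^2\ge cn$ and $\eta(|\theta_p|)\le\min(C,\bar\eta|p|^d)$. For those about $h_i$, use $|a_{il}(\theta_p)|\le C|\theta_p|^{-d_{il}}(|g_{il}(0)|+|\theta_p|)$.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $y=\Psi(L)z$.

(i) $\|\bM[y]\|_F=\cO(\cN(y))$ and $\int_{I_p}\E\|w^y\|^2d\theta\le Cb\,\cN(y)^2$.

(ii) If $y$ is regular at $\theta_p$, then $\cN(y)\le C$. If also $\Psi(\theta_p)=0$, then $\cN(y)\le C\gamma_p$.

(iii) If $y$ is regular at $\theta_0$ and $|\lambda-\theta_0|\le|\theta_0|/4$, then $v=w^y(\lambda)-\Psi(\lambda)w^z(\lambda)$ satisfies
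\[
\E\|v\|^2\le\frac C{T|\theta_0|},\qquad \big\|\E[v\,w^z(\lambda)^*]\big\|_F\le\frac{C\log T}{T|\theta_0|}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_T(\theta)=(2\pi T)^{-1}|\sum_{t=1}^Te^{\iota t\theta}|^2$ be the Fej\'er kernel. It has integral one and is at most $C/(T\theta^2)$. Moreover $\sum_j\mathcal F_T(\theta-\lambda_j)\le T/(2\pi)$. For any two linear processes,
\begin{equation}\label{eq:fejer}
\E\big[w^{y_1}(\lambda)w^{y_2}(\lambda)^*\big]=\int_\Pi\mathcal F_T(\theta-\lambda)\Psi^{y_1}(\theta)\Psi^{y_2}(\theta)^*d\theta .
\end{equation}
Both $m^{-1}\sum_{j\in J_p}\mathcal F_T(\theta-\lambda_j)$ and $b^{-1}\int_{I_p}\mathcal F_T(\theta-\lambda)d\lambda$ are at most $1/b$. For $|\theta-\theta_p|>6b$ they are at most $C/(T|\theta-\theta_p|^2)$. This proves (i).

If $|\theta-\theta_0|>|\theta_0|/2$, then $|\theta-\theta_0|\ge c(|\theta|+|\theta_0|)$. Since $2d'<1$, a function regular at $\theta_0$ satisfies
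\begin{equation}\label{eq:far}
\int_{|\theta-\theta_0|>|\theta_0|/2}\frac{1+\|\Psi(\theta)\|_F^2}{|\theta-\theta_0|^2}\,d\theta\le\frac C{|\theta_0|}.
\end{equation}
On the complementary arc, $\Psi$ is Lipschitz with constant $C/|\theta_0|$. If the block is high and $\Psi(\theta_p)=0$, these two facts give $\cN(y)^2\le C(p^{-2}+(T|\theta_p|)^{-1})$. If $|p|<12$, the first term of $\cN(y)^2$ is bounded by direct integration, and the second by \eqref{eq:far}. Subtracting the constant $\Psi(\theta_p)$ reduces the other claim of (ii) to this one.

For (iii), apply \eqref{eq:fejer} with the transfer function $\Psi-\Psi(\lambda)$. The two quantities are at most $\int\mathcal F_T(\theta-\lambda)\|\Psi(\theta)-\Psi(\lambda)\|_F^a\,d\theta$, with $a=2$ and $a=1$. By the Lipschitz bound, the arc contributes $C/(T|\theta_0|)$ and $C\log T/(T|\theta_0|)$ respectively. By \eqref{eq:far}, the rest of the circle contributes $C/(T|\theta_0|)$.
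\end{proof}

\begin{lemma}\label{lem:filter}
For every linear process, $[\mu^y]=\cO(b^{1/2}\cN(y))$. If the block is high and $y$ is regular at $\theta_p$, then $[\mu^y-\mu^{y\circ}]=\cO(b^{1/2}m^{-1/2}/|p|)$.
\end{lemma}

\begin{proof}
Let $M_*=\min(M,t-1,T-t)$, so that $bM_*\ge\sqrt m$. Suppose that $\zeta$ is smooth and supported in $I_p$, with $|\zeta^{(r_0-2)}|\le C_\zeta b^{2-r_0}$. Integration by parts bounds its Fourier coefficients by $|\zeta_r|\le CC_\zeta b\,(b|r|)^{2-r_0}$. By the choice of $r_0$,
\begin{equation}\label{eq:tail}
\sum_{|r|>M_*}|r|\,|\zeta_r|\le CC_\zeta b^{-1}(bM_*)^{4-r_0}\le CC_\zeta T^{-5}.
\end{equation}
Take $\zeta=\varphi_p\mathsf e_\nu$, for which we can use $C_\zeta=C(1+|\nu|)^{r_0-2}$. Then $\int\zeta\,d\mu^y=\sum_{r\in\mathcal H}\zeta_ry_{t-r}$ differs from $\zeta(L)y_t$ by at most $CC_\zeta T^{-5}(\E\|y_0\|^2)^{1/2}$ in $L^2$. We have $\E\|y_0\|^2\le CT\cN(y)^2$ and $\E\|\zeta(L)y_t\|^2\le Cb\,\cN(y)^2$. Summing over $\nu$ proves the first claim.

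For the second, let $c_r$ be the Fourier coefficients of the $C^1$ function $\zeta\Psi^y$, which vanishes near zero. Then
\[
\zeta(L)y_t=\sum_rc_rz_{t-r},\qquad \int\zeta\,d\mu^{y\circ}=\sum_rc_rz_{(t-r)\bmod T},
\]
with residues taken in $\{1,\dots,T\}$. The terms with $|r|\le M_*$ agree. In each residue class modulo $T$, the sum of $r^{-2}$ over $|r|>M_*$ is at most $C/M_*^2$. By the Cauchy--Schwarz inequality, the difference of the two sums has $L^2$ norm at most
\[
\frac C{M_*}\Big(\sum_{|r|>M_*}r^2\|c_r\|_F^2\Big)^{1/2}.
\]
Split $\zeta\Psi^y=\zeta\Psi^y(\theta_p)+\zeta\{\Psi^y-\Psi^y(\theta_p)\}$. The first part is negligible by \eqref{eq:tail}. The derivative of the second is supported in $I_p$ and bounded by $C(1+|\nu|)/|\theta_p|$. By Parseval's identity it contributes at most $C(1+|\nu|)b^{1/2}/(M_*|\theta_p|)$. Since $M_*|\theta_p|\ge|p|\sqrt m$, summing over $\nu$ finishes the proof.
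\end{proof}

\subsection{Periodogram averages}

The next lemma is a weighted version of the law of large numbers of \citet{Robinson}.

\begin{lemma}\label{lem:average}
Let $y=\psi_a(L)u_l$ and $y'=\psi_{a'}(L)u_{l'}$, with $a,a'\in[0,d]$. If $\zeta$ is bounded, piecewise continuous and compactly supported, then
\[
\frac{b^{a+a'}}m\sum_j\zeta(\lambda_j/b)\,w_j^y\,\overline{w_j^{y'}}\ \to\ 1\{l=l'\}\int\zeta\,\phi_a\overline{\phi_{a'}}\qquad\text{in }L^1 .
\]
For $\zeta=W(\theta/b-\cdot)$ and fixed $p$, the difference of the two sides tends to zero in $L^1$ in the norm $\bn\cdot$.
\end{lemma}

\begin{proof}
Fix $x>0$. The kernel bounds in the proof of Lemma \ref{lem:fejer} give
\[
\frac{b^{2a}}m\sum_{|\lambda_j|\le xb}\E|w_j^y|^2\le C\big(x^{1-2a}+x^{-2a}/m\big).
\]
By the Cauchy--Schwarz inequality, these frequencies are negligible as $T\to\infty$ and then $x\to0$.

For $|\lambda_j|>xb$, the process $y/\psi_a(\lambda_j)$ is regular at $\lambda_j$. Lemma \ref{lem:fejer}(iii) gives $b^{2a}\E|w_j^y-w_j^{y\circ}|^2\le C_x/m$, so we may use circular transforms. The resulting quadratic form has variance at most $C_x/m$. Its mean is a Riemann sum of mesh $1/m$, which converges to the stated integral taken outside $[-x,x]$. This proves the first claim. For the second, apply the first to the translates of the derivatives of $W$, and use Sobolev's inequality and dominated convergence.
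\end{proof}

\begin{lemma}\label{lem:noise}
For $x\ge0$, we have $\|\Xi\|\le C(\sqrt n+\sqrt m+x)/\sqrt m$ with probability at least $1-2e^{-x^2}$. The same holds for $\Xi^\circ$.
\end{lemma}

\begin{proof}
For unit vectors $v_1$ and $v_2$, the variable $\sqrt m\,v_1^*\Xi v_2$ is a linear form in $\epsilon$ with variance at most $\sup_\theta\|\Sigma_\xi(\theta)\|\le C$. Its sub-Gaussian norm is therefore bounded. The two unit spheres have $1/4$-nets containing at most $e^{C(n+m)}$ pairs, and $\|\Xi\|$ is at most twice the maximum of $|v_1^*\Xi v_2|$ over these pairs. A union bound gives the result. The argument for $\Xi^\circ$ is identical.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ammon et al.(2026)]{AHT}
Ammon, D., Hartl, T., and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

\bibitem[Bai(2003)]{Bai}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica}, 71, 135--171.

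\bibitem[Barigozzi et al.(2024)]{BHLZ}
Barigozzi, M., Hallin, M., Luciani, M., and Zaffaroni, P. (2024). Inferential theory for generalized dynamic factor models. \emph{Journal of Econometrics}, 239(2).

\bibitem[Barigozzi et al.(2023)]{BLL}
Barigozzi, M., La Vecchia, D., and Liu, H. (2023). General spatio-temporal factor models for high-dimensional random fields on a lattice. arXiv:2312.02591.

\bibitem[Brillinger(1981)]{Brillinger}
Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.

\bibitem[Chen and Hurvich(2006)]{CH}
Chen, W. W., and Hurvich, C. M. (2006). Semiparametric estimation of fractional cointegrating subspaces. \emph{Annals of Statistics}, 34, 2939--2979.

\bibitem[Cheung(2022)]{Cheung}
Cheung, Y. L. (2022). Long memory factor model: On estimation of factor memories. \emph{Journal of Business \& Economic Statistics}, 40, 756--769.

\bibitem[Ergemen(2023)]{Ergemen}
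Ergemen, Y. E. (2023). Parametric estimation of long memory in factor models. \emph{Journal of Econometrics}, 235, 1483--1499.

\bibitem[Forni et al.(2000)]{FHLR00}
Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2000). The generalized dynamic-factor model: Identification and estimation. \emph{Review of Economics and Statistics}, 82, 540--554.

\bibitem[Forni et al.(2004)]{FHLR04}
Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2004). The generalized dynamic factor model: Consistency and rates. \emph{Journal of Econometrics}, 119, 231--255.

\bibitem[Forni et al.(2015)]{FHLZ}
Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: One-sided representations. \emph{Journal of Econometrics}, 185, 359--371.

\bibitem[Gersing(2024)]{Gersing}
Gersing, P. (2024). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885.

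\bibitem[Gersing et al.(2023)]{GBRD}
Gersing, P., Barigozzi, M., Rust, C., and Deistler, M. (2023). The canonical decomposition of factor models: Weak factors are everywhere. arXiv:2307.10067.

\bibitem[Robinson(1994)]{Robinson}
Robinson, P. M. (1994). Semiparametric analysis of long-memory time series. \emph{Annals of Statistics}, 22, 515--539.

\bibitem[Stewart(1973)]{Stewart}
Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review}, 15, 727--764.

\bibitem[Wen and Hurvich(2026)]{WH}
Wen, Q., and Hurvich, C. M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

\bibitem[Whittle(1960)]{Whittle}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications}, 5, 302--305.

\end{thebibliography}
\end{document}
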